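\documentclass[leqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\Bn}{{\boldsymbol{n}}}
\newcommand{\Bv}{{\boldsymbol{v}}}
\newcommand{\Bw}{{\boldsymbol{w}}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\Dat}{\mathscr{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\eps}{\varepsilon}

\title[Generic nonexistence in Neumann shape optimization]{Generic nonexistence of smooth local minimizers in Neumann shape optimization, with consequences for shape gradient flow}
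\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:}\hspace*{10pt} We study the minimization of $\frac12\int_\Omega|u-u_d|^2$ over planar domains, where $-\Delta u+u=f$ with a homogeneous Neumann condition. In \cite{GMZ} an unfitted finite element method for the $H^1$ shape gradient flow of this problem was analyzed on bounded time intervals. Here we ask whether the flow has a regular shape to converge to. We prove that, for a residual set of smooth data $(f,u_d)$, no $C^\infty$ domain is a local minimizer, even with respect to perturbations that are small in $C^\infty$. The same holds in every dimension $d\ge2$, with or without a volume constraint, for a generic source and a generic shape density $j(x,u)$. For the planar tracking problem with generic data we also exclude all simply connected critical domains of class $C^{1,\gamma}$, $\gamma>1/2$, whose stagnation points are simple. The reason is that with $\nu$ such points the optimality system has Fredholm index $-\nu$. Finally, for every $M$ we find an open set of data, arbitrarily close to the test example of \cite{GMZ}, for which every $C^2$ solution of the flow starting near the unit disc either ceases to exist or reaches curvature $M$ while still close to that disc.

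{\bf Keywords:}\hspace*{10pt} Shape optimization, shape gradient flow, Neumann problem, generic nonexistence, Fredholm index

\section{Introduction}

Many design and reconstruction tasks lead to problems of the form
\[
\min_\Omega\ J(\Omega)=\int_\Omega j(x,u)\D x,
\]
in which $u$ solves an elliptic equation in $\Omega$. The boundary to be optimized often carries a homogeneous Neumann condition, which models an insulated or free surface. Such problems are usually solved by moving the boundary along a descent direction obtained from shape calculus \cite{ADJ,HP}, in the expectation that it will settle at a regular local minimizer.

The available convergence theory relies on such regularity. The error estimates of \cite{EHS,KV} start from a regular local solution satisfying a second-order sufficient condition. Gong, Li and Rao \cite{GLR} instead discretize the $H^1$ shape gradient flow, by evolving finite elements. Gong, Ma and Zhang \cite{GMZ} treat this flow for a Neumann tracking problem by cut finite elements and cubic splines, and Burman and Li \cite{BL} analyze a level-set method for a related boundary motion. These three results concern a regular exact evolution on a bounded time interval, and \cite{GMZ} leaves the long-time behavior open. For Dirichlet problems, Deckelnick, Herbert and Hinze \cite{DHH} prove that the shape derivative tends to zero along $W^{1,\infty}$ steepest descent. They obtain a stationary limit in the plane if the deformations remain bounded.

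It has long been known that \emph{global} minimizers of Neumann problems may fail to exist, because fine holes and cracks can lower the cost \cite{Allaire,Lurie}. These competitors are far from a given domain in every smooth topology. They therefore say nothing about the \emph{local} minimizers that boundary variation methods are meant to find. For those, the known general results are positive: a coercive Hessian gives local minimality under suitable structural hypotheses \cite{DL}, and a critical shape with invertible linearization persists when the data are perturbed \cite{Cavallina}. Generic properties of minimizers of Bernoulli-type problems are studied in \cite{FY}. Nonexistence of certain smooth optimizers is known for particular spectral problems, where it follows from first-order conditions, see \cite{HMPS} and the references there.

In this article we show that for the problem of \cite{GMZ} the existence of a smooth local minimizer is exceptional. Here \emph{smooth} means $C^\infty$, and \emph{generic} refers to Baire category in the space of smooth data.
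\begin{itemize}
\item For generic $(f,u_d)$, no smooth planar domain is a local minimizer (Theorem \ref{thm:main}). We make no assumption on its topology or on its Hessian. For generic $(f,j)$ the same is true in all dimensions $d\ge2$, also with prescribed volume (Theorem \ref{thm:general}).
\item For generic $(f,u_d)$, there is no simply connected critical domain of class $C^{1,\gamma}$, $\gamma>1/2$, whose stagnation points are all simple (Theorem \ref{thm:crit}).
\item For every curvature bound, arbitrarily small perturbations of the test example of \cite{GMZ} remove all critical shapes near the unit disc that obey the bound. A $C^2$ solution of the flow starting near the disc must then violate the bound or cease to exist. On such shapes the velocity of the unfitted scheme stays away from zero as the mesh is refined (Theorem \ref{thm:flow}).
\end{itemize}
To our knowledge, generic nonexistence of smooth local minimizers has not been established before for integral shape functionals. These statements do not conflict with error estimates on bounded time intervals. They limit what such estimates can say about the optimization problem.

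The mechanism is the following. Let $u_s,p_s$ be the tangential derivatives of the state and of the adjoint state. A local minimizer satisfies the Legendre condition $u_sp_s\ge0$. On a closed curve this forces $u_s$ and $p_s$ to vanish at a common point, a coincidence that a change of the data should destroy. The difficulty is that the minimizer moves with the data and might restore the coincidence. Its motion is not controlled by elliptic theory, since the principal symbol $2u_sp_s|\xi|$ of the Hessian vanishes at exactly these points.

Several ingredients are classical. Second-order necessary conditions in shape optimization were studied in \cite{Fujii}, and instability under fine oscillations of an interface is known from elasticity \cite{GT}. Isolating a minimizer by a small penalty is a standard device of variational analysis \cite{BZ}. Section 5 uses the transversality method \cite{Smale,Henry}. Its conformal formulation is inspired by Lighthill's inverse design of aerofoils \cite{Lighthill}, in which the prescribed speed must vanish at the stagnation points of the flow around a circle.

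In what follows, $C$ and $c$ are positive constants that may change from line to line, and $L:=-\Delta+1$. We write $B_R$ for the disc of radius $R$ about the origin, $B:=B_1$ and $\bbT:=\partial B$. A function on a curve is \emph{flat} at a point if it vanishes there to infinite order.

Section 2 sets up the problem and Section 3 computes the second variation. Section 4 treats local minimizers, Section 5 critical shapes, and Section 6 the test example. Section 7 lists what remains open.

\section{PDE-constrained shape optimization problems}

A domain is a nonempty bounded open set lying locally on one side of its boundary $\Gamma$. The outer normal is $\Bn$, the curvature is $\kappa$, and $s$ denotes arc length. The data $\omega=(f,u_d)$ range over the Fr\'echet space $\Dat:=C^\infty(\R^2)^2$, with the topology of locally uniform convergence of all derivatives. A subset of $\Dat$ is \emph{residual} if its complement is a countable union of nowhere dense sets. Residual sets are dense.

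We consider
\begin{equation}\label{eq:J}
J_\omega(\Omega)=\frac12\int_\Omega z^2\D x,\qquad z:=u-u_d,
\end{equation}
where the state $u$ and the adjoint state $p$ solve
\begin{equation}\label{eq:state}
Lu=f,\quad Lp=z\quad\text{in }\Omega,\qquad \partial_\Bn u=\partial_\Bn p=0\quad\text{on }\Gamma .
\end{equation}
Put
\[
G(x,u,p):=\tfrac12\big(u-u_d(x)\big)^2+\big(f(x)-u\big)p,\qquad \Lambda:=G(x,u,p)-\nabla u\cdot\nabla p .
\]
The Eulerian derivative in the direction $\Bv$ is (cf. \cite{GMZ})
\begin{equation}\label{eq:dJ}
{\rm d}J(\Omega,u,p;\Bv)=\int_\Omega\nabla u\cdot(\nabla\Bv+\nabla\Bv^\top)\nabla p+\Lambda\,\nabla\cdot\Bv+(p\nabla f-z\nabla u_d)\cdot\Bv\D x .
\end{equation}
The integrand is the divergence of $\Lambda\Bv+(\Bv\cdot\nabla u)\nabla p+(\Bv\cdot\nabla p)\nabla u$. If $\Gamma$ is of class $C^{1,\gamma}$, then $u,p\in C^1(\overline\Omega)$, and \eqref{eq:dJ} equals $\int_\Gamma\Lambda\,\Bv\cdot\Bn\D s$. Thus $\Omega$ is \emph{critical} if and only if
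\begin{equation}\label{eq:crit}
u_sp_s=G(x,u,p)\quad\text{on }\Gamma .
\end{equation}
In that case $u_sp_s\in C^1(\Gamma)$. We call its zeros \emph{stagnation points}, and we call such a point \emph{simple} if $(u_sp_s)_s\ne0$ there. There are always at least two stagnation points, since $u|_\Gamma$ has a maximum and a minimum.

The $H^1$ shape gradient flow moves $\Omega(t)$ with the velocity $\Bw\in H^1(\Omega(t))^2$ defined by $(\Bw,\Bv)_{H^1(\Omega(t))}=-{\rm d}J(\Omega(t),u,p;\Bv)$ for all $\Bv$. It satisfies
\begin{equation}\label{eq:energy}
\frac{\rm d}{{\rm d}t}J_\omega(\Omega(t))=-\|\Bw\|^2_{H^1(\Omega(t))}.
\end{equation}

For a smooth domain $\Omega$ and a small function $\zeta$ on $\Gamma$, let $\Omega_\zeta$ be the nearby domain bounded by $\Gamma_\zeta=\{x+\zeta(x)\Bn(x):x\in\Gamma\}$, and set
\[
\cJ_\omega(\zeta):=J_\omega(\Omega_\zeta)-J_\omega(\Omega).
\]
We call $\Omega$ a \emph{smooth local minimizer} if there are $m\in\mathbb N$ and $\rho>0$ such that $\cJ_\omega(\zeta)\ge0$ for all smooth $\zeta$ with $\|\zeta\|_{C^m}\le\rho$. This is local minimality in the $C^\infty$ topology. It is implied by local minimality in the Hausdorff, Lipschitz or any $C^m$ topology.

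We shall use the standard consequences of pulling \eqref{eq:state} back to $\Omega$ and applying the implicit function theorem \cite[Chapter 5]{HP}. The function $\cJ_\omega$ is smooth on a ball of $C^1(\Gamma)$, and each of its derivatives is bounded there. By Schauder theory, the pulled-back $u$ and $p$ are smooth maps from a ball of $C^{k+1}(\Gamma)$ to $C^k(\overline\Omega)$, $k\ge1$. The dependence on finitely many smooth parameters in the data is also smooth. Note that $J_\omega$ is a quadratic form in $\omega$.

\section{The second variation}

In this section $\Omega$ is a smooth critical domain, and $r$ is the signed distance to $\Gamma$, positive outside.

\subsection{An identity for the functional}
Extend $u$ and $p$ smoothly to $\R^2$, and define $z$ and $\Lambda$ accordingly. Let $u+v$ be the state on $\Omega_\zeta$. Green's formula and the weak state equation on $\Omega_\zeta$ give
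\[
\int_{\Omega_\zeta}v\,Lp\D x=\int_{\Omega_\zeta}\big(fp-\nabla u\cdot\nabla p-up\big)\D x-\int_{\Gamma_\zeta}v\,\partial_\Bn p\D s .
\]
Expanding $(z+v)^2$, we obtain
\begin{equation}\label{eq:identity}
J_\omega(\Omega_\zeta)=\int_{\Omega_\zeta}\Big(\Lambda+\frac12v^2\Big)\D x-\int_{\Gamma_\zeta}v\,\partial_\Bn p\D s+\int_{\Omega_\zeta\setminus\Omega}(z-Lp)v\D x .
\end{equation}
The functions $z-Lp$ and $Lv=f-Lu$ vanish in $\Omega$, and hence to infinite order on $\Gamma$. They do not contribute to Taylor expansions in $\zeta$.

Define
\[
\cT\zeta:=(u_s\zeta)_s+(f-u)\zeta,\qquad \cS\zeta:=(p_s\zeta)_s+(z-p)\zeta ,
\]
and let $u'=u'[\zeta]$ solve $Lu'=0$ in $\Omega$, $\partial_\Bn u'=\cT\zeta$ on $\Gamma$. Then
\begin{equation}\label{eq:uprime}
\|u'\|_{H^1(\Gamma)}\le C\|\cT\zeta\|_{L^2(\Gamma)},\qquad \|\cT\zeta\|_{H^{-3/2}(\Gamma)}\le C\|u'\|_{L^2(\Omega)} .
\end{equation}
The first bound is elliptic regularity. The second follows from $\int_\Gamma\phi\,\cT\zeta=\int_\Omega u'L\phi$, valid for $\phi\in H^2(\Omega)$ with $\partial_\Bn\phi=0$. Since $\nabla u\cdot\nabla p=u_rp_r+(1+\kappa r)^{-2}u_sp_s$ near $\Gamma$, we also have
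\begin{equation}\label{eq:b}
b:=\partial_\Bn\Lambda=z\,\partial_\Bn z+p\,\partial_\Bn f+2\kappa u_sp_s\quad\text{on }\Gamma .
\end{equation}

\begin{Lemma}\label{lem:legendre}
The second derivative of $\cJ_\omega$ at $0$ is the quadratic form
\begin{equation}\label{eq:Q}
Q(\zeta)=\int_\Gamma b\zeta^2\D s+\int_\Omega|u'|^2\D x+2\int_\Gamma u'\,\cS\zeta\D s .
\end{equation}
If $\Omega$ is a smooth local minimizer, then $Q\ge0$ and $u_sp_s\ge0$ on $\Gamma$.
\end{Lemma}

\begin{proof}
On $\Gamma$ we have $u_{rr}=u-f-u_{ss}$. Hence on $\Gamma_{\eps\zeta}$
\[
\partial_\Bn u=\eps(u_{rr}\zeta-u_s\zeta_s)+O(\eps^2)=-\eps\cT\zeta+O(\eps^2),
\]
and likewise $\partial_\Bn p=-\eps\cS\zeta+O(\eps^2)$. Since $\partial_\Bn v=-\partial_\Bn u$, the pull-back of $v$ is $\eps u'+O(\eps^2)$. As $\Lambda=0$ on $\Gamma$, \eqref{eq:identity} yields \eqref{eq:Q}.

The Neumann-to-Dirichlet map of $L$ is a pseudodifferential operator with principal symbol $|\xi|^{-1}$. For $\chi$ supported in an arc we therefore get
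\[
Q(\chi\cos\lambda s)=\lambda\int_\Gamma u_sp_s\chi^2\D s+O(1)\quad\text{as }\lambda\to\infty .
\]
So $Q\ge0$ implies $u_sp_s\ge0$.
\end{proof}

\subsection{Perturbation of the data}
For $y,q\in C_c^\infty(\R^2)$ with $\partial_\Bn y=\partial_\Bn q=0$ on $\Gamma$, put
\[
\omega[y,q]:=(Ly,\ y-Lq)\in\Dat .
\]
For the data $\omega+t\,\omega[y,q]$, the functions $u,p,z$ on the fixed domain $\Omega$ become $u+ty$, $p+tq$, $z+tLq$. The shape gradient $\Lambda|_\Gamma$ becomes $t\,\Lambda_1[y,q]+O(t^2)$, where
\begin{equation}\label{eq:Lambda1}
\Lambda_1[y,q]=z\,Lq+p\,(Ly-y)+(f-u)q-p_sy_s-u_sq_s .
\end{equation}
The traces of $y$, $Ly$ and $\partial_\Bn Ly$ on $\Gamma$ can be prescribed independently, by taking $y$ to be a cubic polynomial in $r$ near $\Gamma$. The same holds for $q$.

\section{Nonexistence of smooth local minimizers}

Our main result is the following.

\begin{Theorem}\label{thm:main}
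There is a residual set of data $(f,u_d)\in\Dat$ for which the functional \eqref{eq:J} has no smooth local minimizer.
\end{Theorem}

\begin{Theorem}\label{thm:general}
Let $d\ge2$ and $J(\Omega)=\int_\Omega j(x,u)\D x$, where $Lu=f$ in $\Omega\subset\R^d$ and $\partial_\Bn u=0$ on $\Gamma$. For a residual set of $(f,j)\in C^\infty(\R^d)\times C^\infty(\R^{d+1})$, the functional $J$ has no smooth local minimizer. For each fixed $V>0$, the same is true of its restriction to domains of volume $V$.
\end{Theorem}

\begin{Remark}\rm
For these data, no method that decreases $J$ converges locally to a smooth domain. Indeed, if such a method converged to $\Omega$ in $C^1$ from all smooth initial domains in a $C^\infty$ neighborhood of $\Omega$, then $\Omega$ would be a smooth local minimizer. This applies to the shape gradient flow in any metric.
\end{Remark}

To prove Theorem \ref{thm:main}, we perturb the data twice. The first perturbation makes $\cJ$ grow like $\|\zeta\|_{C^1}^{5/2}$ on a ball that does not shrink with the size of the perturbation. The second, of size $t$, breaks the Legendre condition and moves the minimizers in this ball by only $o(t)$. Most of the work concerns the first step. Changes of $f$ and $u_d$ give no control of $b$ where $z$ and $p$ both vanish, so there we must use the term $\int|u'|^2$ of \eqref{eq:Q}.

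\subsection{Two generic conditions}
We use the following conditions on the data.
\begin{enumerate}
\item[(G1)] The origin is a regular value of $\big(f-u_d,\ \det(\nabla f,\nabla u_d)\big):\R^2\to\R^2$.
\item[(G2)] If $\nabla u_d(x)=0$ and $\lambda$ is an eigenvalue of $\nabla^2u_d(x)$, then $\lambda\ne0$ and $k\lambda+f(x)-u_d(x)\ne0$ for all integers $k\ge1$.
\end{enumerate}
Both hold on a residual set by Thom's jet transversality theorem \cite{GG}. Indeed, (G2) asks the $2$-jet of $\omega$ to avoid countably many algebraic sets of codimension three. For (G1), the $1$-jet generically avoids the set $\{\nabla f=\nabla u_d=0\}$ of codimension four. Away from that set, the two functions in (G1) define a submersion on the jet space.

In the next three subsections, $\omega$ satisfies (G1) and (G2), and $\Omega$ is a smooth local minimizer of $J_\omega$.

\subsection{Estimate for the operator $\cT$}

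\begin{Lemma}\label{lem:kernel}
If $\zeta_0\in C^\infty(\Gamma)$ and $\cT\zeta_0=z\zeta_0=p\zeta_0=0$, then $\zeta_0=0$.
\end{Lemma}

\begin{proof}
Suppose that $\Sigma:=\operatorname{supp}\zeta_0$ is not empty. The traces of $z$ and $p$ are flat at every point of $\Sigma$, so $\cS\zeta_0=0$. The adjoint equation gives $p_{rr}=0$ on $\Sigma$. Along the normals through $\Sigma$ we thus have $p,p_s=O(r^3)$, $p_r=O(r^2)$ and $u_r=O(r)$, whence
\[
\Lambda=\tfrac12(\partial_\Bn z)^2r^2+O(r^3).
\]
In particular $b=0$ on $\Sigma$.

Take $\zeta=\eps\zeta_0+\eps^2\zeta_1$ with $\zeta_1$ smooth. Since $\cT\zeta_0=\cS\zeta_0=0$, the pull-backs of $v$ and $\partial_\Bn p|_{\Gamma_\zeta}$ are
\[
\eps^2\big(u'[\zeta_1]+v_0\big)+O(\eps^3)\quad\text{and}\quad-\eps^2\big(\cS\zeta_1+\pi_0\big)+O(\eps^3),
\]
where $v_0$ and $\pi_0$ are smooth and independent of $\zeta_1$. By \eqref{eq:identity}, $\cJ_\omega(\zeta)=O(\eps^3)$. By minimality the coefficient of $\eps^3$ vanishes and that of $\eps^4$ is nonnegative:
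\begin{align*}
0\le{}&\frac12\int_\Gamma(\partial_\Bn z)^2\zeta_0^2\zeta_1\D s+\frac12\int_\Gamma b\zeta_1^2\D s+\frac12\int_\Omega\big(u'[\zeta_1]+v_0\big)^2\D x\\
&+\int_\Gamma\big(u'[\zeta_1]+v_0\big)\big(\cS\zeta_1+\pi_0\big)\D s+c_0 .
\end{align*}
Here $c_0$ is independent of $\zeta_1$. By continuity the inequality holds for all $\zeta_1\in H^1(\Gamma)$. We choose $\zeta_1=-\mu|\zeta_0|$, for which $\cT\zeta_1=\cS\zeta_1=b\zeta_1=0$. Letting $\mu\to\infty$ gives $\int_\Gamma(\partial_\Bn z)^2|\zeta_0|^3=0$. Hence $\partial_\Bn u_d=-\partial_\Bn z$ is also flat at every point of $\Sigma$.

The equation $\cT\zeta_0=0$ reads
\begin{equation}\label{eq:ode}
u_s\,\partial_s\zeta_0+(u_{ss}+f-u)\zeta_0=0 .
\end{equation}
There is a point $x_1\in\Sigma$ with $u_s(x_1)=0$. This is clear if $\Sigma$ contains a component of $\Gamma$. Otherwise any boundary point of $\Sigma$ will do, by uniqueness for \eqref{eq:ode}. At $x_1$ we have $\nabla u_d=0$ and $\partial_s\partial_\Bn u_d=0$. So the tangent is an eigenvector of $\nabla^2u_d(x_1)$, with eigenvalue $\lambda=u_{ss}(x_1)$, and $\lambda\neq0$ by (G2).

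Measure $s$ from $x_1$. On one side of $x_1$ the function $\zeta_0$ is a nontrivial solution of \eqref{eq:ode}. There it equals $|s|^\beta$ times a smooth nonvanishing function, where $\beta=-(\lambda+f(x_1)-u_d(x_1))/\lambda$. As $\zeta_0$ is smooth, $\beta$ is a nonnegative integer. This contradicts (G2) with $k=\beta+1$.
\end{proof}

\begin{Lemma}\label{lem:apriori}
There are $l\in\mathbb N$ and $C$ such that, for all $\zeta\in C^\infty(\Gamma)$,
\begin{equation}\label{eq:apriori}
\|\zeta\|_{C^1}\le C\big(\|\cT\zeta\|_{C^l}+\|z\zeta\|_{C^l}+\|p\zeta\|_{C^l}\big).
\end{equation}
\end{Lemma}

\begin{proof}
Write $\cT=a_1\partial_s+a_0$, with $a_1=u_s$ and $a_0=u_{ss}+f-u$. The functions $z,a_0,a_1$ have no common flat point. At such a point $(u_d)_s$ and $f-u_d$ would be flat along $\Gamma$, and then so would $f_s$ and $\det(\nabla f,\nabla u_d)$, contrary to (G1).

We claim that for each $k\ge1$ there are $l$ and $C$ with
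\begin{equation}\label{eq:semi}
\|\zeta\|_{C^k}\le C\big(\|\cT\zeta\|_{C^l}+\|z\zeta\|_{C^l}+\|\zeta\|_{C^0}\big).
\end{equation}
First let $\zeta$ be supported in a small arc about a given point $s=0$. Taylor's formula gives $\|w\|_{C^k}\le C\|s^iw\|_{C^{k+i}}$. This proves \eqref{eq:semi} if $z$ is not flat at $0$. Otherwise it allows us to divide $\cT$ by a power of $s$, so we may assume $(a_0(0),a_1(0))\ne0$.

If $a_1(0)\ne0$, the claim is immediate. If $a_1(0)=0$, choose $k'\in\{k,k+1\}$ such that $a_0+k'\partial_sa_1\ne0$ at $0$, and shrink the arc so that this holds on its closure. We have
\[
a_1\zeta^{(k'+1)}+(a_0+k'\partial_sa_1)\zeta^{(k')}=(\cT\zeta)^{(k')}+O(\|\zeta\|_{C^{k'-1}}).
\]
The first term vanishes where $|\zeta^{(k')}|$ is maximal. Evaluating there and interpolating the $C^{k'-1}$ norm gives \eqref{eq:semi}.

Now cover $\Gamma$ by finitely many such arcs. Choose a subordinate partition of unity $\{\chi_i\}$ whose derivatives are supported in the open dense set $\{u_s\ne0\}\cup\operatorname{int}\{u_s=0\}$. Then $\cT(\chi_i\zeta)=\chi_i\cT\zeta+u_s(\partial_s\chi_i)\zeta$, and $u_s\partial_s\chi_i$ has compact support in $\{u_s\ne0\}$. On that support we can solve for $\zeta_s$ in terms of $\cT\zeta$ and $\zeta$. This bounds the $C^l$ norm of the last term by $C(\|\cT\zeta\|_{C^l}+\|\zeta\|_{C^0})$, and proves \eqref{eq:semi}.

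If \eqref{eq:apriori} failed for every $l$, there would be $\zeta_i$ with $\|\zeta_i\|_{C^1}=1$ such that $\cT\zeta_i$, $z\zeta_i$ and $p\zeta_i$ tend to zero in $C^\infty$. By \eqref{eq:semi} a subsequence converges in $C^\infty$. Its limit contradicts Lemma \ref{lem:kernel}.
\end{proof}

\subsection{Growth estimate}

\begin{Lemma}\label{lem:growth}
There are $m\ge6$, $\rho>0$ and $\omega_1\in\Dat$ such that, for $0\le\eps\le1$, the data $\omega_\eps:=\omega+\eps\omega_1$ give the same traces of $f,u,p,z$ on $\Gamma$ as $\omega$, and
\begin{equation}\label{eq:growth}
\cJ_{\omega_\eps}(\zeta)\ge\frac\eps4\|\zeta\|_{C^1}^{5/2}\qquad\text{whenever }\|\zeta\|_{W^{m,\infty}(\Gamma)}\le\rho .
\end{equation}
\end{Lemma}

\begin{proof}
By mollification it suffices to consider smooth $\zeta$. Put $N:=\|\zeta\|_{C^1}$ and $W(\zeta):=\int_\Gamma(z^2+p^2)\zeta^2\D s$. We first show that, for large $m$ and small $\rho\le1$,
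\begin{equation}\label{eq:QW}
Q(\zeta)+W(\zeta)\ge N^{5/2}.
\end{equation}
Suppose that this fails for some $\zeta$, so that $N>0$. Since $Q\ge0$, we have $\|z\zeta\|_{L^2}+\|p\zeta\|_{L^2}\le CN^{5/4}$. An integration by parts gives
\[
\|p_s\zeta\|^2_{L^2}=-\int_\Gamma p\zeta\,(p_{ss}\zeta+2p_s\zeta_s)\D s\le CN^{9/4}.
\]
By \eqref{eq:b} and \eqref{eq:uprime},
\[
\Big|\int_\Gamma b\zeta^2\D s\Big|+\Big|\int_\Gamma u'\cS\zeta\D s\Big|\le CN\big(\|z\zeta\|_{L^2}+\|p\zeta\|_{L^2}+\|p_s\zeta\|_{L^2}\big)\le CN^{17/8}.
\]
Hence \eqref{eq:Q} yields $\|u'\|^2_{L^2(\Omega)}\le CN^{17/8}$. By \eqref{eq:uprime}, the three functions $\cT\zeta$, $z\zeta$, $p\zeta$ are $O(N^{17/16})$ in $H^{-3/2}(\Gamma)$. They are also bounded in $H^{m-1}(\Gamma)$. If $m$ is large compared with $l$, interpolation shows that they are $O(N^{33/32})$ in $C^l$. Lemma \ref{lem:apriori} then gives $N\le CN^{33/32}$, which is impossible for small $\rho$. This proves \eqref{eq:QW}. Increasing $m$ and decreasing $\rho$, we may also assume $\cJ_\omega(\zeta)\ge0$.

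Let $\omega_1=\omega[y,q]$, where $y=-p\,r^3/6$ and $q=-z\,r^3/6$ near $\Gamma$. On $\Gamma$ we have $y=q=Ly=Lq=0$, $\partial_\Bn Ly=p$ and $\partial_\Bn Lq=z$. So $\Omega$ is critical for $\omega_\eps$, the operators $\cT$ and $\cS$ are unchanged, and $b$ becomes $b+\eps(z^2+p^2)$. Since $\cJ_{\omega_\eps}$ is a polynomial of degree two in $\eps$, Taylor's formula gives
\[
\cJ_{\omega_\eps}(\zeta)-\cJ_\omega(\zeta)\ge\frac\eps2W(\zeta)-C\eps N^3 .
\]
Minimality gives $\cJ_\omega(\zeta)\ge\eps\cJ_\omega(\zeta)\ge\frac\eps2Q(\zeta)-C\eps N^3$. In both inequalities $C$ is independent of $\eps$. We add them, use \eqref{eq:QW}, and decrease $\rho$ once more.
\end{proof}

\subsection{Violation of the Legendre condition}

\begin{Lemma}\label{lem:tilt}
There is $\omega_2\in\Dat$ with the following property. Fix $\eps\in(0,1]$, let $t>0$ be small enough, and put $\omega_{\eps,t}:=\omega_\eps+t\omega_2$. Let $\zeta$ satisfy $\|\zeta\|_{W^{m,\infty}}\le\rho$ and $\cJ_{\omega_{\eps,t}}(\zeta)\le0$. Denote by $\tilde u,\tilde p,\tilde z$ the functions belonging to $\Omega_\zeta$ and $\omega_{\eps,t}$.
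\begin{enumerate}[\rm(a)]
\item If $p\not\equiv0$ on $\Gamma$, then $\tilde u_s\tilde p_s<0$ at some point of $\Gamma_\zeta$.
\item If $p\equiv0$ on $\Gamma$, then $z\equiv0$ on $\Gamma$, but $\tilde z\not\equiv0$ on $\Gamma_\zeta$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We take $\omega_2=\omega[y,q]$ with $\Lambda_1[y,q]=0$, chosen as follows.

In case (a), suppose $\max_\Gamma p>0$; otherwise we use minima. Let $x_0$ be a maximum point of $p+\mu u$ on $\Gamma$, where $\mu>0$ is so small that $p(x_0)>0$. There $p_s=-\mu u_s$, so Lemma \ref{lem:legendre} gives $u_s(x_0)=p_s(x_0)=0$. Choose traces of $y$ and $q$ supported in $\{p\ne0\}$, with $y_s(x_0)=1$ and $q_s(x_0)=-1$. Set $Lq=0$ on $\Gamma$, and determine the trace of $Ly$ from the equation $\Lambda_1[y,q]=0$.

In case (b), \eqref{eq:crit} gives $z=0$ on $\Gamma$. We take $y=0$, and $q$ with $q=0$ and $Lq=1$ on $\Gamma$.

In both cases $\cJ_{\omega_{\eps,t}}=\cJ_{\omega_\eps}+tR_1+t^2R_2$, where $R_1(0)=R_2(0)=0$ and the derivative of $R_1$ at $0$ vanishes. With $N=\|\zeta\|_{C^1}$, \eqref{eq:growth} gives
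\[
\frac\eps4N^{5/2}\le C(tN^2+t^2N),\qquad\text{hence}\qquad N\le C_\eps t^{4/3}.
\]
Since $m\ge6$, interpolation yields $\|\zeta\|_{C^2}\le CN^{4/5}\le C_\eps t^{16/15}$. Pulled back to $\Gamma$, and uniformly in $\zeta$, we therefore have
\[
\tilde u_s=u_s+ty_s+o(t),\qquad\tilde p_s=p_s+tq_s+o(t),\qquad\tilde z=z+tLq+o(t).
\]
In case (a) this gives $\tilde u_s\tilde p_s=-t^2+o(t^2)$ above $x_0$. In case (b) it gives $\tilde z=t+o(t)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Given integers $m\ge6$ and $R\ge1$, a polynomial $\pi$ with rational coefficients and a rational $\eta>0$, let
\[
K:=\big\{\{x\in B_R:\phi(x)<0\}:\ \|\phi-\pi\|_{W^{m,\infty}(B_R)}\le\eta\big\}.
\]
We keep only those $K$ for which every such $\phi$ is positive on $\partial B_R$, is negative somewhere, and has $0$ as a regular value. This is a countable family of classes of domains, each compact in the $C^2$ topology. By polynomial approximation of a defining function and the implicit function theorem, for every smooth $\Omega$, every $m\ge6$ and every $\rho>0$ there is a $K$ with
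\begin{equation}\label{eq:K}
\Omega\in K\subset\{\Omega_\zeta:\|\zeta\|_{W^{m,\infty}(\Gamma)}\le\rho\}.
\end{equation}

Let $E_K$ be the set of $\omega$ for which some minimizer of $J_\omega$ over $K$ satisfies $u_sp_s\ge0$ on its boundary. Let $E_K'$ be the set of $\omega$ for which some minimizer over $K$ satisfies $z=0$ on its boundary. Both sets are closed, by compactness of $K$ and continuous dependence on the domain and the data. Their topological boundaries are therefore nowhere dense.

Suppose that $\omega$ satisfies (G1), (G2) and has a smooth local minimizer $\Omega$. Take $m,\rho$ from Lemma \ref{lem:growth} and $K$ as in \eqref{eq:K}. Then $\Omega$ minimizes $J_\omega$ over $K$. Since $\Omega\in K$, Lemma \ref{lem:tilt} applies to every minimizer of $J_{\omega_{\eps,t}}$ over $K$.

In case (a) we have $\omega\in E_K$ by Lemma \ref{lem:legendre}, while $\omega_{\eps,t}\notin E_K$ for every $\eps>0$ and all sufficiently small $t>0$. Hence $\omega\in\partial E_K$. In case (b) we obtain $\omega\in\partial E_K'$ in the same way. So the data satisfying (G1), (G2) and lying outside $\bigcup_K(\partial E_K\cup\partial E_K')$ form a residual set with the required property. \qed

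\subsection{Proof of Theorem \ref{thm:general}}
Let $\Omega$ be a smooth local minimizer. Now $Lp=j_u(x,u)$, and the shape gradient is $j+(f-u)p-\nabla u\cdot\nabla p$. The derivation of \eqref{eq:Q} remains valid, with some smooth $b$, with $j_{uu}|u'|^2$ in place of $|u'|^2$, and with
\[
\cT\zeta=\operatorname{div}_\Gamma(\zeta\nabla u)+(f-u)\zeta,\qquad\cS\zeta=\operatorname{div}_\Gamma(\zeta\nabla p)+(j_u-p)\zeta .
\]
Under the volume constraint we form $Q$ after adding the Lagrange multiplier to $j$, and $Q\ge0$ on functions of mean zero. If $\xi:=\nabla_\Gamma\phi\ne0$ on $\operatorname{supp}\chi$, then
\[
Q(\chi\cos\lambda\phi)=\lambda\int_\Gamma\chi^2\frac{(\nabla u\cdot\xi)(\nabla p\cdot\xi)}{|\xi|}+O(1),
\]
and the mean of $\chi\cos\lambda\phi$ decays faster than any power of $\lambda$. In both cases $(\nabla u\cdot\xi)(\nabla p\cdot\xi)\ge0$ for all tangent vectors $\xi$, and so $\nabla u\cdot\nabla p\ge0$ on $\Gamma$. At a maximum point $x_0$ of $(u+p)|_\Gamma$ we have $\nabla u=-\nabla p$, and hence both gradients vanish.

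Extend $r$ smoothly to $\R^d$ and put $j_\eps=j+\eps r(x)$. On a small ball of $W^{m,\infty}(\Gamma)$ with $m$ large, this increases $\cJ(\zeta)$ by at least $c\eps\|\zeta\|_{L^2}^2\ge c\eps\|\zeta\|_{C^2}^{5/2}$. Minimality extends to all admissible $\zeta$ in such a ball by mollification, followed in the constrained case by the addition of a small constant that restores the volume.

Choose $y,q$ with vanishing normal derivatives and $\nabla y(x_0)=-\nabla q(x_0)\ne0$. Set
\[
f_t=f+tLy,\qquad j_{\eps,t}(x,u)=j_\eps(x,u-ty)+t(u-ty)Lq+tg_1(x)+t^2g_2(x).
\]
The state and the adjoint state on $\Omega$ are then $u+ty$ and $p+tq$. We choose smooth $g_1,g_2$ so that the shape gradient on $\Gamma$ does not depend on $t$. This perturbation changes $\cJ(\zeta)$ by at most $Ct\|\zeta\|_{C^2}^2$. Any admissible $\zeta$ in the ball that does at least as well as $\Omega$ therefore satisfies $\|\zeta\|_{C^2}\le C_\eps t^2$. Above $x_0$ it has
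\[
\nabla\tilde u\cdot\nabla\tilde p=-t^2|\nabla y(x_0)|^2+o(t^2)<0 .
\]
We conclude as in the previous subsection. The set $E_K$ is now defined by the condition $\nabla u\cdot\nabla p\ge0$, and in the constrained case $K$ is intersected with $\{|\Omega|=V\}$. \qed

\section{Nonexistence of critical shapes with simple stagnation points}

We return to \eqref{eq:J}. A stationary shape of the flow need not be a minimizer, and it need not be smooth. The next result allows for both possibilities.

\begin{Theorem}\label{thm:crit}
For a residual set of data in $\Dat$, there is no connected and simply connected critical domain of class $C^{1,\gamma}$, $\gamma>1/2$, all of whose stagnation points are simple.
\end{Theorem}

We fix such a domain $\Omega$ with data $\omega$, and describe all critical pairs near $(\Omega,\omega)$ by a Fredholm equation. Each stagnation point contributes one unknown, its position, and two equations, because both sides of \eqref{eq:crit} must vanish there.

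\subsection{Conformal formulation}
Choose a rational $\alpha$ with $1/2<\alpha<\min(\gamma,1)$ and a rational point $x_0\in\Omega$. Let $\Phi:B\to\Omega$ be the Riemann map with $\Phi(0)=x_0$ and $\Phi'(0)>0$, and put $\sigma=|\Phi'|^2$. By the Kellogg--Warschawski theorem \cite[Chapter 3]{Pommerenke}, $\log\sigma|_\bbT\in H^\alpha(\bbT)$. This trace determines $\Phi$. The spaces $H^\alpha(\bbT)$ and $H^{\alpha+1/2}(B)$ are algebras. The functions $U=u\circ\Phi$ and $P=p\circ\Phi$ solve
\begin{equation}\label{eq:UP}
-\Delta U+\sigma U=\sigma\,f\circ\Phi,\qquad-\Delta P+\sigma P=\sigma(U-u_d\circ\Phi)
\end{equation}
with homogeneous Neumann conditions. Hence they belong to $H^{\alpha+5/2}(B)$. Condition \eqref{eq:crit} becomes $\sigma\,G(\Phi,U,P)=U_\theta P_\theta$ on $\bbT$.

Let $\theta_1,\dots,\theta_\nu$ be the zeros of $G(\Phi,U,P)$. They are simple, so $\nu$ is even, and $\nu\ge2$. Choose cut-off functions $\chi_i$ with small disjoint supports and $\chi_i=1$ near $\theta_i$. Choose a smooth $\psi$ on $\bbT$ that vanishes only at these points and equals $\pm(\theta-\theta_i)$ near $\theta_i$. The division operator
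\[
\cR w:=\psi^{-1}\Big(w-\sum_iw(\theta_i)\chi_i\Big)
\]
is bounded from $H^{\alpha+1}(\bbT)$ to $H^\alpha(\bbT)$. Indeed, in a coordinate centered at $\theta_i$ it is locally $\pm\cC w_\theta$, where
\[
\cC w(\theta):=\int_0^1w(\lambda\theta)\D\lambda
\]
is the Ces\`aro operator, and $\|w(\lambda\,\cdot)\|_{H^\alpha(\R)}\le\lambda^{-1/2}\|w\|_{H^\alpha(\R)}$ for $0<\lambda\le1$.

To keep the zeros fixed, we take a smooth family of diffeomorphisms $\Theta_a$ of $\overline B$, for small $a\in\R^\nu$, with $\Theta_0={\rm id}$, $\Theta_a(0)=0$ and $\Theta_a(e^{{\rm i}\theta_i})=e^{{\rm i}(\theta_i+a_i)}$. Given $\varphi\in H^\alpha(\bbT)$, $a$ and the data, define $\Phi$ by $\log\sigma\circ\Theta_a=\varphi$ on $\bbT$, solve \eqref{eq:UP}, and set
\[
\sG:=G(\Phi,U,P)\circ\Theta_a,\qquad\sA:=(U_\theta P_\theta)\circ\Theta_a\quad\text{on }\bbT .
\]
These are $C^1$ functions of $(\varphi,a,\omega)\in H^\alpha(\bbT)\times\R^\nu\times C^5(\overline{B_R})^2$ with values in $H^{\alpha+1}(\bbT)$, where $\overline\Omega\subset B_R$. To see this, pull all equations back by $\Theta_a$. Then $F=(\log\Phi')\circ\Theta_a\in H^{\alpha+1/2}(B)$ solves a Cauchy--Riemann system with coefficients smooth in $(x,a)$, with $\operatorname{Re}F=\varphi/2$ on $\bbT$ and $\operatorname{Im}F(0)=0$. Next, ${\rm d}(\Phi\circ\Theta_a)=e^F{\rm d}\Theta_a$. Finally, $U\circ\Theta_a$ and $P\circ\Theta_a$ solve uniquely solvable Neumann problems whose leading coefficients are smooth in $(x,a)$. No unknown is composed with $\Theta_a$ in these equations, so the implicit function theorem applies.

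We define
\begin{equation}\label{eq:F}
\cF(\varphi,a,\omega):=\Big(e^\varphi\cR\sG-\cR\sA,\ \big(\sG(\theta_i)\big)_i,\ \big(\sA(\theta_i)\big)_i\Big)\in H^\alpha(\bbT)\times\R^{2\nu}.
\end{equation}
The given pair is a zero of $\cF$ with $a=0$, which we call the base point. Consider another critical pair for which $(\log\sigma|_\bbT,\omega)$ is close to the given one in $H^\alpha(\bbT)\times\Dat$. Its function $G(\Phi,U,P)$ has zeros $\theta_i+a_i$ with $a$ small. So it yields a zero of $\cF$ close to the base point.

\subsection{Computation of the index}

\begin{Lemma}\label{lem:index}
At the base point, $D_{(\varphi,a)}\cF$ is a Fredholm operator of index $-\nu$.
\end{Lemma}

\begin{proof}
It suffices to show that the derivative of the first component with respect to $\varphi$,
\begin{equation}\label{eq:lin}
\dot\varphi\mapsto\sigma(\cR\sG)\dot\varphi+\sigma\cR\dot\sG-\cR\dot\sA ,
\end{equation}
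is Fredholm of index zero on $H^\alpha(\bbT)$. We write $\equiv$ for equality up to a compact operator on $H^\alpha(\bbT)$ applied to $\dot\varphi$. Let $\cH$ denote the Hilbert transform. We have $\dot\Phi_\theta=\frac12\Phi_\theta(\dot\varphi+{\rm i}\cH\dot\varphi)$, and therefore
\begin{equation}\label{eq:Gdot}
\dot\sG_\theta\equiv\tfrac12(G_x\cdot\Phi_\theta)\dot\varphi+\tfrac12(G_x\cdot{\rm i}\Phi_\theta)\cH\dot\varphi .
\end{equation}

Let $E$ be the harmonic extension and $g=\sigma(f\circ\Phi-U)=\sigma G_p$. By \eqref{eq:UP}, $-\Delta\dot U=g\,E\dot\varphi$ up to a compact operator into $H^{\alpha+1/2}(B)$. Up to another such operator we may replace $g\,E\dot\varphi$ by $E(g\dot\varphi)$. Indeed, for smooth $g$ the difference has zero trace and its Laplacian lies in $H^{\alpha-1/2}(B)$, and the general case follows by approximating $g$ in $H^{\alpha+1/2}(B)$.

For $n\ne0$, the Neumann problem $-\Delta V=|x|^{|n|}e^{{\rm i}n\theta}$ has a solution with trace $e^{{\rm i}n\theta}/(2|n|(|n|+1))$. Hence $\dot U_{\theta\theta}\equiv-\frac12\sigma G_p\dot\varphi$. In the same way $\dot P_{\theta\theta}\equiv-\frac12\sigma G_u\dot\varphi$, because $G_u=z-p$. Thus
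\begin{equation}\label{eq:Adot}
\dot\sA_\theta\equiv-\tfrac12\sigma(G_pP_\theta+G_uU_\theta)\dot\varphi .
\end{equation}
By the chain rule, \eqref{eq:Gdot} and \eqref{eq:Adot} combine to
\begin{equation}\label{eq:half}
\sigma\dot\sG_\theta-\dot\sA_\theta\equiv\tfrac12\sigma\big(\sG_\theta\,\dot\varphi+(G_x\cdot{\rm i}\Phi_\theta)\cH\dot\varphi\big).
\end{equation}

Away from the points $\theta_i$, the last two terms of \eqref{eq:lin} are compact. Near $\theta_i=0$ we may freeze all coefficients. Indeed, if $g\in H^\alpha$ and $g(0)=0$, then $\chi_ig\,\cC\chi_i$ and $\chi_i\cC g\chi_i$ are compact: they gain a derivative when $g$ is smooth and vanishes near $0$, and such $g$ are dense. The function $\sigma\cR\sG$ has no zeros and equals $\pm\sigma\sG_\theta$ at $\theta_i$. Dividing \eqref{eq:lin} by it and using \eqref{eq:half}, we obtain a compact perturbation of $\mathcal L_1$, where
\[
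\mathcal L_\tau:=I+\tau\sum_i\chi_i\,\cC\big(\tfrac12+\beta_i\cH\big)\chi_i,\qquad\beta_i\in\R .
\]
Each term is written in the coordinate centered at $\theta_i$. We may take $\cH$ to be the Hilbert transform of the line, which differs locally from the periodic one by a smoothing operator.

On $H^\alpha(\R)$ the operator $\cC$ commutes with $\cH$. On functions with only positive or only negative frequencies, $I+\tau\cC(\frac12+\beta_i\cH)$ therefore acts as $I+\mu\cC$ with $\operatorname{Re}\mu=\tau/2\ge0$. This operator has the bounded inverse
\[
w\mapsto w-\mu\int_0^1\lambda^\mu w(\lambda\,\cdot)\D\lambda .
\]
Moreover, $(1-\chi_i^2)\cC\chi_i$ is compact, since it gains a derivative and has rank two outside a bounded interval. The commutator $[\cH,\chi_i^2]$ is compact as well. Hence, up to compact operators,
\[
\chi_i\mathcal L_\tau=\big(I+\tau\cC(\tfrac12+\beta_i\cH)\big)\chi_i,\qquad\Big(1-\sum_i\chi_i\Big)\mathcal L_\tau=1-\sum_i\chi_i .
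\]
It follows that $\|w\|_{H^\alpha}$ is bounded by $C\|\mathcal L_\tau w\|_{H^\alpha}$ plus a compact seminorm. So $\mathcal L_\tau$ is semi-Fredholm for all $\tau\in[0,1]$, and its index is that of $\mathcal L_0=I$.
\end{proof}

\subsection{Transversality}

\begin{Lemma}\label{lem:dense}
At the base point, $D_\omega\cF(\Dat)$ is dense in $H^\alpha(\bbT)\times\R^{2\nu}$.
\end{Lemma}

\begin{proof}
For a variation $(\dot f,\dot u_d)$ put $\phi_1=\dot f\circ\Phi$ and $\phi_2=\dot u_d\circ\Phi$. By \eqref{eq:UP},
\begin{equation}\label{eq:phi}
\phi_1=\dot U-\sigma^{-1}\Delta\dot U,\qquad\phi_2=\dot U-\dot P+\sigma^{-1}\Delta\dot P .
\end{equation}
We claim that the traces of $(\phi_1,\phi_2,\dot U,\dot P)$ are dense in $H^{\alpha+1}(\bbT)^2\times H^{\alpha+2}(\bbT)^2$. The first two are dense in $H^{\alpha+1}(\bbT)^2$, because locally one component of $\Phi|_\bbT$ is an $H^{\alpha+1}$ change of variable.

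Next let smooth traces of $\dot U,\dot P$ be given. Extend them to $H^{\alpha+5/2}(B)$ with zero normal derivatives, and choose the second normal derivatives so that the right-hand sides of \eqref{eq:phi} vanish on $\bbT$. As $\alpha+\frac12<\frac32$, these right-hand sides are limits in $H^{\alpha+1/2}(B)$ of functions in $C_c^\infty(B)$. Such functions come from smooth variations of the data supported in $\Omega$. This proves the claim.

We may thus choose the four traces freely in
\[
\dot\sG=p\phi_1-z\phi_2+(z-p)\dot U+(f-u)\dot P,\qquad\dot\sA=P_\theta\dot U_\theta+U_\theta\dot P_\theta ,
\]
where the coefficients are composed with $\Phi$. A common zero of $z$ and $p$ is one of the $\theta_i$. There $(f-u)P_\theta=\sG_\theta\ne0$, so $P/\psi\in H^{\alpha+1}$ does not vanish nearby. Taking $\dot U=\dot P=0$ and using a partition of unity, we can therefore achieve $\dot\sG=\psi w$ and $\dot\sA=0$ for any smooth $w$. Hence the closure of the range contains $H^\alpha(\bbT)\times\{0\}$.

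It remains to prescribe the last $2\nu$ components. Since $(z,p,f-u)\ne0$ at $\theta_i$, the value $\dot\sG(\theta_i)$ can be prescribed through $\phi_1,\phi_2,\dot P$. Since $\sA$ has a simple zero there, $(U_\theta,P_\theta)\ne0$, and $\dot\sA(\theta_i)$ can be prescribed independently through $\dot U_\theta,\dot P_\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:crit}}
By Lemmas \ref{lem:index} and \ref{lem:dense}, there is a finite-dimensional space $\mathcal V\subset\Dat$ such that the derivative of $\cF$ along $H^\alpha(\bbT)\times\R^\nu\times\mathcal V$ is surjective. This remains true near a small closed product neighborhood $\mathcal N$ of the base point. Let $Z\subset\Dat$ be the set of data that occur in zeros of $\cF$ in $\mathcal N$.

The set $Z$ is closed. Indeed, if $\mathcal N$ is small, Lemma \ref{lem:index} bounds the distance between two zeros by that between their data and that between their projections onto a finite-dimensional kernel. So a sequence of zeros with convergent data has a convergent subsequence.

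For any $\omega'\in\Dat$, the zeros near $\mathcal N$ with data in $\omega'+\mathcal V$ form a $C^1$ manifold of dimension $\dim\mathcal V-\nu<\dim\mathcal V$, or the empty set. Hence $Z\cap(\omega'+\mathcal V)$ has measure zero, and $Z$ is nowhere dense.

For fixed $\alpha$ and $x_0$, the pairs $(\log\sigma|_\bbT,\omega)$ to be excluded form a subset of the separable metrizable space $H^\alpha(\bbT)\times\Dat$. Countably many of the above neighborhoods therefore cover them. There are countably many choices of $\alpha$ and $x_0$, and the theorem follows. \qed

\section{The test example}

After a translation, the data used in both numerical experiments of \cite{GMZ} are
\[
\omega^*:\qquad f^*=|x|^4-18|x|^2+9,\qquad u_d^*=(1-|x|^2)^2 .
\]
The unit disc is a global minimizer, with $J_{\omega^*}(B)=0$. In this section $\Omega_\zeta=\{|x|<1+\zeta(\theta)\}$, and
\[
\cK=\cK_{M,\rho}:=\big\{\zeta\in W^{2,\infty}(\bbT):\ \|\zeta\|_{L^\infty}\le\rho,\ \|\zeta''\|_{L^\infty}\le M+2\big\}.
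\]
For fixed $M$ and $\rho\to0$, the curvature of $\Gamma_\zeta$ is $1-\zeta''+o(1)$, uniformly on $\cK$.

We recall the discrete velocity of \cite{GMZ}. It uses continuous $Q_k$ elements on those squares of a uniform grid of size $h$ that meet $\Omega$, and the form
\[
\mathscr A_h(v,\chi)=(v,\chi)_{H^1(\Omega)}+\mathscr J_h(v,\chi),\qquad\mathscr J_h(v,\chi)=\alpha_0\sum_E\sum_{i=1}^kh^{2i-1}\int_E[\![\partial_\Bn^iv]\!]\,[\![\partial_\Bn^i\chi]\!].
\]
Here $\alpha_0>0$, and $E$ runs over the interior edges of cut elements. The functions $u_h,p_h,\Bw_h$ solve the weak state, adjoint and velocity equations with $\mathscr A_h$ in place of the $H^1$ inner product. The right-hand side for $\Bw_h$ is $-{\rm d}J(\Omega,u_h,p_h;\cdot)$ from \eqref{eq:dJ}. All integrals are exact.

\begin{Theorem}\label{thm:flow}
Let $M,\rho_0>0$ and $k\ge1$, and let $\mathcal U$ be a neighborhood of $\omega^*$ in $\Dat$. There are a nonempty open set $\mathcal O\subset\mathcal U$, a number $\rho\in(0,\rho_0)$ and positive constants $c,\rho_1,T,h_0$ such that the following holds for all $\omega\in\mathcal O$.
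\begin{enumerate}[\rm(i)]
\item For every $\zeta\in\cK_{M,\rho}$ we have $\|\Bw\|_{H^1(\Omega_\zeta)}\ge c$. In particular $\Omega_\zeta$ is not critical.
\item Let $\Omega(t)$, $0\le t\le T$, be a solution of the shape gradient flow that is continuous in the $C^2$ topology, with $\Omega(0)=\Omega_\zeta$ and $\|\zeta\|_{C^2}<\rho_1$. Then there is $t_*\le T$ such that $\Gamma(t)$ lies within distance $\rho$ of the unit circle for $t\le t_*$, and $\max_{\Gamma(t_*)}|\kappa|\ge M$.
\item For every $\zeta\in\cK_{M,\rho}$ and $h\le h_0$, the discrete velocity on $\Omega_\zeta$ satisfies $\mathscr A_h(\Bw_h,\Bw_h)\ge c^2$.
\end{enumerate}
\end{Theorem}

\begin{Remark}\rm
The set $\mathcal O$ depends on $M$, so (ii) does not assert that the curvature is unbounded for fixed data. Part (iii) includes cubic spline boundaries. It shows that on a fine mesh no shape in $\cK_{M,\rho}$ passes a stopping test that asks for a small discrete velocity.
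\end{Remark}

We choose three small parameters in the order $\eps$, $\rho$, $\delta$. Constants may depend on $M$ and $\eps$.

\subsection{A radial perturbation}
Let $p_0\in C_c^\infty(\R^2)$ be radial and of size $O(\eps)$ in every $C^l$ norm, with
\[
p_0=\eps^2,\qquad\partial_\Bn p_0=0,\qquad Lp_0=-4\eps,\qquad\partial_\Bn Lp_0=-9\eps\qquad\text{on }\bbT .
\]
Put $\omega_0=\omega^*+\omega[0,p_0]$, and fix $\eps>0$ so small that $\omega_0$ is an interior point of $\mathcal U$. For $\omega_0$ the state on $B$ is $u_0=u_d^*$, the adjoint state is $p_0$, and $z_0=Lp_0$. These functions satisfy the differential equations \eqref{eq:state} in all of $\R^2$.

On $\bbT$ we have $f^*-u_0=-8$ and $\partial_\Bn f^*=-32$. Hence $G=8\eps^2-8\eps^2=0$, and $B$ is critical. Moreover,
\[
b=36\eps^2-32\eps^2=4\eps^2,\qquad\cT\zeta=-8\zeta,\qquad\cS=\beta\cT,\quad\beta:=\frac{4\eps+\eps^2}{8}>0 .
\]
Since $\int_\bbT u'\cT\zeta=\|u'\|^2_{H^1(B)}$, formula \eqref{eq:Q} gives
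\begin{equation}\label{eq:coercive}
Q(\zeta)\ge4\eps^2\|\zeta\|_{L^2}^2 .
\end{equation}

\begin{Lemma}\label{lem:well}
If $\rho$ is small, then $\cJ_{\omega_0}(\zeta)\ge\frac12\eps^2\|\zeta\|^2_{L^2}$ for all $\zeta\in\cK$.
\end{Lemma}

\begin{proof}
We use \eqref{eq:identity}, whose last term now vanishes. The radial function $\Lambda$ vanishes on $\bbT$ with slope $4\eps^2$. So $\int_{\Omega_\zeta}\Lambda-\int_B\Lambda\ge\eps^2\|\zeta\|^2_{L^2}$ for small $\rho$. We have $\nabla p_0=\beta\nabla u_0+O((|x|-1)^2)$, and $\partial_\Bn v=-\partial_\Bn u_0=O(|\zeta|)$ on $\Gamma_\zeta$. Therefore $\|v\|_{L^2(\Gamma_\zeta)}\le C\|\zeta\|_{L^2}$, and
\[
-\int_{\Gamma_\zeta}v\,\partial_\Bn p_0\D s\ge\beta\|v\|_{H^1(\Omega_\zeta)}^2-C\int_{\Gamma_\zeta}|v|\zeta^2\D s\ge-C\rho\|\zeta\|^2_{L^2}.\qedhere
\]
\end{proof}

\subsection{Breaking the symmetry}
Choose $y,q$ with traces $\cos\theta$ and $\sin\theta$ on $\bbT$, with vanishing normal derivatives, and with $\Lambda_1[y,q]=0$ for the data $\omega_0$. This is possible by \eqref{eq:Lambda1}, since $p_0\ne0$ on $\bbT$. Define the open set
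\[
\mathcal O_\delta:=\big\{\omega\in\Dat:\ \|\omega-\omega_0-\delta\,\omega[y,q]\|_{C^2(\overline{B_2})}<\delta^2\big\}.
\]

\begin{Lemma}\label{lem:simple}
Let $\rho$ and $\delta$ be small, $\omega\in\mathcal O_\delta$ and $\zeta\in\cK$. If $\Omega_\zeta$ is critical for $\omega$, then it has exactly four stagnation points, and all of them are simple.
\end{Lemma}

\begin{proof}
Put $X=\|\zeta\|_{C^{0,1/2}}$ and $Y=\|\zeta\|_{C^{1,1/10}}$. By interpolation $Y\le CX^{3/5}$, and $Y\to0$ uniformly on $\cK$ as $\rho\to0$.

Let $u,p$ belong to $\Omega_\zeta$ and $\omega$. The domains $\Omega_\zeta$ are uniformly $C^{1,1}$, and the traces of $\nabla u_0$ and $\nabla p_0$ on $\Gamma_\zeta$ are $O(X)$ in $C^{0,1/2}$. Schauder estimates for the Neumann problem show that $u-u_0$ and $p-p_0$ are $O(\delta+X)$ in $C^{1,1/2}(\overline{\Omega_\zeta})$. Consequently
\begin{equation}\label{eq:product}
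\|u_sp_s\|_{C^{0,1/2}}\le C(\delta+X)^2 .
\end{equation}

Now pull $u-u_0$ and $p-p_0$ back to $B$ by a radial stretching that differs from the identity by $O(Y)$ in $C^{1,1/10}$. The coefficients of the equations change by $O(Y)$ in $C^{0,1/10}$. The conormal data become $\cT\zeta+O(X^2)$ and $\cS\zeta+O(X^2)$ in $C^{0,1/2}$. So the pull-backs equal
\[
\delta y+u'[\zeta]\qquad\text{and}\qquad\delta q+p'[\zeta],
\]
up to errors $O((\delta+X)(\delta+Y))$ in $C^{1,1/10}(\overline B)$. Here $Lp'=u'$ in $B$ and $\partial_\Bn p'=\cS\zeta$ on $\bbT$.

We insert these expansions into $G(x,u,p)$ on $\Gamma_\zeta$. The terms linear in $\delta$ add up to $\delta\Lambda_1[y,q]=0$. The terms linear in $\zeta$ are
\[
\mathcal B\zeta:=b\zeta+(z_0-p_0)u'[\zeta]+(f^*-u_0)p'[\zeta].
\]
By \eqref{eq:crit} and \eqref{eq:product}, $\|\mathcal B\zeta\|_{C^{0,1/2}}\le C(\delta+X)(\delta+Y)$. Green's formula gives $\int_\bbT\zeta\,\mathcal B\zeta=Q(\zeta)$, so $\mathcal B$ is injective by \eqref{eq:coercive}. It is a compact perturbation of $4\eps^2I$ on $C^{0,1/2}(\bbT)$, and hence invertible. Thus $X\le C(\delta+X)(\delta+Y)$. For small $\rho$ and $\delta$ this implies $X\le C\delta^2+C\delta X^{3/5}$, and so
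\[
X\le C\delta^2,\qquad Y\le C\delta^{6/5}.
\]

Let $\Phi$ be the Riemann map onto $\Omega_\zeta$ with $\Phi(0)=0$ and $\Phi'(0)>0$. The function $\vartheta(\theta)=\arg\Phi(e^{{\rm i}\theta})$ is bounded in $C^{1,1/10}$, uniformly on $\cK$, by the Kellogg--Warschawski theorem. The real part of $\log(\Phi(x)/x)$ on $\bbT$ is $\log(1+\zeta\circ\vartheta)$, which is $O(Y)$ in $C^{1,1/10}$. Hence $\|\Phi-{\rm id}\|_{C^{1,1/10}(\overline B)}\le CY$. Schauder estimates for \eqref{eq:UP} now give
\[
\|U-u_0-\delta y\|_{C^2(\overline B)}+\|P-p_0-\delta q\|_{C^2(\overline B)}\le C(Y+\delta^2)=o(\delta).
\]
Therefore $\delta^{-2}U_\theta P_\theta\to-\sin\theta\cos\theta$ in $C^1(\bbT)$ as $\delta\to0$, uniformly in $\omega$ and $\zeta$. Since $(u_sp_s)\circ\Phi=U_\theta P_\theta/\sigma$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:flow}}
Fix $\rho<\rho_0$ so small that both lemmas apply and $|\kappa-1+\zeta''|\le1$ on $\cK$. The set $\cK$ is compact in $C^1$. By Lemma \ref{lem:well} there is $\eta>0$ with $\cJ_{\omega_0}(\zeta)\ge3\eta$ for all $\zeta\in\cK$ such that $\|\zeta\|_{L^\infty}=\rho$. Fix $\delta$ so small that Lemma \ref{lem:simple} applies, that $\mathcal O_\delta$ meets the interior of $\mathcal U$, and that $|J_\omega-J_{\omega_0}|<\eta$ on $\cK$ for all $\omega\in\mathcal O_\delta$.

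Choose $\bar\omega\in\mathcal O_\delta\cap\operatorname{int}\mathcal U$ in the residual set of Theorem \ref{thm:crit}. By Lemma \ref{lem:simple}, no $\Omega_\zeta$ with $\zeta\in\cK$ is critical for $\bar\omega$. For a fixed smooth field, \eqref{eq:dJ} is continuous in $(\zeta,\omega)\in C^1\times\Dat$. By compactness there are finitely many smooth fields $\Bv_i$ and an open neighborhood $\mathcal O\subset\mathcal O_\delta\cap\mathcal U$ of $\bar\omega$ such that
\begin{equation}\label{eq:test}
\min_i\,{\rm d}J(\Omega_\zeta,u,p;\Bv_i)\le-1\qquad\text{for all }\zeta\in\cK,\ \omega\in\mathcal O .
\end{equation}
Testing the velocity equation with $\Bv_i$ proves (i).

For (ii), choose $\rho_1<\min(\rho,M)$ such that $\cJ_{\omega_0}(\zeta)<\eta$ whenever $\|\zeta\|_{C^2}<\rho_1$. Let $T$ exceed $c^{-2}\sup J_\omega(\Omega_\zeta)$, the supremum being taken over $\cK\times\mathcal O$. By (i) and \eqref{eq:energy}, the solution cannot remain in $\cK$ on $[0,T]$. Let $t_*$ be the first time at which one of the two constraints in $\cK$ becomes an equality. Up to that time $J_\omega<J_{\omega_0}(B)+2\eta$, whereas $J_\omega>J_{\omega_0}(B)+2\eta$ if $\|\zeta\|_{L^\infty}=\rho$. So $\|\zeta''\|_{L^\infty}=M+2$ at $t_*$, and $\max|\kappa|\ge M$.

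For (iii), note that $u$ and $p$ have extensions bounded in $H^2(\R^2)$, uniformly on $\cK\times\mathcal O$. Let $I_h$ be the bilinear nodal interpolation operator. Only first derivatives contribute to $\mathscr J_h$ on its range, and
\[
\|\phi-I_h\phi\|_{H^1}+\mathscr J_h(I_h\phi,I_h\phi)^{1/2}\le Ch\|\phi\|_{H^2}.
\]
Take $\chi=u_h-I_hu$ in the identity
\[
\mathscr A_h(u_h-I_hu,\chi)=(u-I_hu,\chi)_{H^1(\Omega_\zeta)}-\mathscr J_h(I_hu,\chi).
\]
This gives $\|u-u_h\|_{H^1(\Omega_\zeta)}\le Ch$, and the same bound for $p-p_h$ follows in the same way. For the field $\Bv_i$ selected by \eqref{eq:test}, formula \eqref{eq:dJ} yields
\[
\mathscr A_h(\Bw_h,I_h\Bv_i)=-{\rm d}J(\Omega_\zeta,u_h,p_h;I_h\Bv_i)\ge1-Ch .
\]
Since $\mathscr A_h(I_h\Bv_i,I_h\Bv_i)\le C$, the Cauchy--Schwarz inequality gives (iii), after decreasing $c$ if necessary. \qed

\section{Conclusion}

For generic smooth data, the planar Neumann tracking problem has no smooth local minimizer. It also has no simply connected $C^{1,\gamma}$ critical shape, $\gamma>1/2$, with only simple stagnation points. Test problems built around a known smooth optimum are therefore exceptional. For the example of \cite{GMZ}, small perturbations of the data force $C^2$ solutions of the flow that start near the disc to break down or to exceed any prescribed curvature bound. A local convergence theory for general data must therefore either regularize the functional or admit limits that are not $C^\infty$.

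Three questions remain open. Theorem \ref{thm:main} does not exclude local minimizers of finite smoothness. Theorem \ref{thm:crit} does not exclude critical shapes with multiple stagnation points. Finally, we do not know whether the curvature of the flow is unbounded for fixed generic data near the test example.

\end{document}
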